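# SumSplit: Private Width Assignment from Any Private Sum, with a Private Komlós Theorem

Claude

*Autonomous unpublished manuscript*

*Abstract*—In federated training of a slimmable neural network, devices should be assigned to widths so that every width sees representative data. Such an assignment depends on the devices' data and can reveal it. We reduce private assignment to the much better understood task of releasing one private sum. Take any $(\varepsilon,\delta)$-differentially private mechanism that sums $N$ vectors with error $\alpha$ in any norm, where $\varepsilon\le1/10$ and $\delta\le\varepsilon/(160N)$. We turn it into a mechanism that splits the vectors into two groups with imbalance at most $5\alpha$, and that is $(O(\varepsilon+\varepsilon^3t),O(N\delta/\varepsilon+e^{-t}))$-private for every $t\ge1$. Conversely, for a finite symmetric set of possible vectors and large $N$, every private splitting mechanism yields private noise of comparable size.

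A second reduction has no loss in $N$ and gives a private Komlós theorem. For $\delta\le\varepsilon^2\le1/100$, vectors of Euclidean length at most one can be signed $(\varepsilon,\delta)$-privately with $\ell_\infty$ discrepancy always $O(\log^3(1/\delta)/\varepsilon)$, whatever their number and dimension. If also $\varepsilon^2\log(1/\delta)\le1$, the bound $O(\log(N/\delta)/\varepsilon)$ holds. A discrepancy of $\Omega(\log(1/\delta)/\varepsilon)$ is unavoidable once $N\ge\log(1/\delta)/\varepsilon^2$. Both upper bounds extend to rounding any public fractional assignment over any number of widths. The mechanisms need a trusted coordinator and are not computationally efficient.

*Index Terms*—Federated learning, Slimmable neural network, Differential privacy, Discrepancy

## 1 Introduction

A slimmable neural network (SNN) runs at several widths with one set of weights [1]. In the FedSNN framework of Xu *et al.* [2], each edge device trains a single width in each epoch. They observe that accuracy depends on how the devices are divided: the pooled data of each width should be close to the global distribution. Since the server may not inspect local data, FedSNN clusters the uploaded models and spreads each cluster over the widths.

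This leaves a basic question open. *How well can the widths be balanced without revealing any device's data?* Clustering devices by distribution already discloses their distributions. The assignment itself also leaks information. If a group is known to be perfectly balanced, then the data of all its members but one determine the label counts of the last.

Without privacy, this is a problem in discrepancy theory. One seeks signs $\sigma_i$ that make $\sum_i\sigma_iv_i$ small, where $v_i$ summarizes device $i$. Privacy asks for much more than one good signing. It asks for a distribution on good signings that barely moves when any one vector is replaced.

We design SumSplit, which obtains such a distribution from an arbitrary private summation mechanism. Our contributions are as follows.

- **A constant-factor reduction in every norm** (Theorem 1). A private sum gives a private split with five times the error. The parameter $\varepsilon$ grows by only a constant factor when $\varepsilon^2\log(1/\delta)\le1$, and $\delta$ grows by a factor $O(N/\varepsilon)$.
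- **A converse** (Theorem 3). Over a finite symmetric universe and for large $N$, the imbalance of a private splitting mechanism is itself private noise. Hence optimal noise characterizes optimal private discrepancy, up to the losses in Corollary 1.
- **A private Komlós theorem** (Theorems 2 and 4). For $\delta\le\varepsilon^2\le1/100$, the private $\ell_\infty$ discrepancy of unit vectors is $O(\log^3(1/\delta)/\varepsilon)$, independently of their number and dimension.
- **Private width assignment** (Theorem 5). The same bound holds for every class count in every width, measured against any public plan that encodes the devices' capacities.

Section 2 gives the background. Sections 3 and 4 describe SumSplit. Section 5 states the reductions, and Section 6 applies them. Section 7 reviews related work, and Section 8 concludes. The proofs are in the appendices.

## 2 Background and Motivation

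### 2.1 Backgrounds on Privacy and Balancing

Device $i\in\{1,\dots,N\}$ holds a vector $v_i$ in a known universe $\mathcal V\subset\mathbb R^d$ with $0\in\mathcal V$. An example is its scaled label histogram. We write $Vx=\sum_ix_iv_i$. Logarithms are natural, $|\cdot|$ is the Euclidean norm on vectors, and $C,c$ are positive absolute constants that may change between occurrences.

Two laws are *$(\varepsilon,\delta)$-close* if each gives every event at most $e^\varepsilon$ times its probability under the other, plus $\delta$. A mechanism is *$(\varepsilon,\delta)$-private* if its output laws are $(\varepsilon,\delta)$-close whenever one $v_i$ is replaced [3]. Under adaptive composition, both parameters add [4].

Fix any norm $\|\cdot\|$ on $\mathbb R^d$ and any $p\in[1,\infty]$.

- A *summation mechanism* outputs $Y\in\mathbb R^d$. Its error is the supremum over inputs of the $L^p$ norm of $\|Y-\sum_iv_i\|$. It is *additive* if $Y=\sum_iv_i+Z$, where the noise $Z$ is independent of the input and is discrete or has a density.
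- A *splitting mechanism* publishes $\sigma\in\{\pm1\}^N$. Its error is the supremum over inputs of the $L^p$ norm of $\|V\sigma\|$.

The case $p=1$ is expected error, and $p=\infty$ is a bound that always holds.

**TABLE 1: Key Notations.**

| Notation | Semantics |
|---|---|
| $N,M,d$ | numbers of devices, widths and coordinates |
| $\mathcal S,\alpha$ | a summation mechanism and its error |
| $\mu$ | the planted law of $(x,Y)$ |
| $\theta_i$ | the conditional bias of bit $i$ |
| $q_{i,m}$ | planned share of device $i$ in width $m$ |

### 2.2 Challenges for Private Width Assignment

**Impact of Individual Uploads.** Suppose the server only exchanges messages with individual devices, each using its own data and coins. Let the $v_i$ be independent uniform signs. They remain independent given the transcript, which includes $\sigma$. Hence
$$\mathbb E(V\sigma)^2\ge\sum_i\mathbb E\operatorname{Var}(v_i\mid\text{transcript}).$$
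A root-mean-square imbalance of $o(\sqrt N)$ therefore forces the server to learn almost every $v_i$. For this reason we assume a trusted coordinator that publishes only the assignment.

**Impact of Incomplete Splits.** Two subsets with nearly equal sums give a balanced split of their symmetric difference. This handles only about half of the devices. Repeating until no device is left takes about $\log N$ rounds, and each round costs both accuracy and privacy.

**Motivation.** A private sum is consistent with many subsets of the devices. We will draw such subsets in a way that avoids the $\log N$ rounds.

## 3 Overview of SumSplit

The coordinator proceeds in three steps.

❶ It picks a secret random subset and computes a private sum $Y$ of that subset.

❷ It draws further subsets, called *replicas*, from the posterior given $Y$. The sum of each replica is as close to $Y$ as the sum of the secret subset is.

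❸ It combines the replicas with coefficients that add to zero, so that $Y$ cancels.

Four suitably coupled replicas produce a sign for every device at once. Alternatively, independent pairs of replicas can be used until each device is unlikely to remain.

## 4 System Design

### 4.1 Planted Sum

Let $x$ be uniform on $\{0,1\}^N$, and let $Y$ be the output of $\mathcal S$ on $(x_1v_1,\dots,x_Nv_N)$. Denote the law of $(x,Y)$ by $\mu$. Put $s_i=2x_i-1$ and
$$\theta_i=\mathbb E_\mu[s_i\mid Y,x_1,\dots,x_{i-1}].$$
Drawing the bits in order with these biases samples the posterior of $x$ given $Y$.

### 4.2 Coupled Replicas

Let $O=\{s\in\{\pm1\}^4:s^1s^2s^3s^4=-1\}$. For $\theta\in[-\frac1{10},\frac1{10}]^4$ and $s\in O$, define
$$\pi_\theta(s)=\frac18\Big(1+\sum_k\theta^ks^k+\sum_{k<l}\theta^k\theta^ls^ks^l\Big)>0.\tag{1}$$
Under the uniform law on $O$, any three coordinates are independent uniform signs. Thus $\pi_\theta$ is a probability law under which $s^k$ has mean $\theta^k$. Moreover, $(s^1+s^2-s^3-s^4)/2\in\{\pm1\}$ on $O$.

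**Algorithm 1** Splitting with coupled replicas

1. Draw $Y$ from its marginal under $\mu$.
2. For $i=1,\dots,N$, let $\theta_i^k$ be the value of $\theta_i$ at $(Y,x^k_1,\dots,x^k_{i-1})$, for $k=1,\dots,4$.
   - If all $|\theta_i^k|\le\varepsilon$, draw $(s_i^1,\dots,s_i^4)$ from (1).
   - Otherwise, draw them independently with means $\theta_i^k$ and raise a flag.
3. If no flag was raised, return $\sigma=x^1+x^2-x^3-x^4$. Otherwise return a minimizer of $\|V\sigma\|$.

### 4.3 Repeated Partial Splitting

A device can tolerate nonprivate treatment if this happens to it only with small probability. This allows a number of rounds that does not depend on $N$.

**Algorithm 2** Splitting in $T$ rounds

1. Set $A=\{1,\dots,N\}$.
2. Repeat $T$ times:
   - Draw $(x,Y)$ as in Section 4.1, but with $x_i=0$ outside $A$.
   - Draw $\tilde x$ independently from the posterior given $Y$.
   - For each $i$ with $x_i\ne\tilde x_i$, set $\sigma_i=x_i-\tilde x_i$ and remove $i$ from $A$.
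3. Give the devices in $A$ the lexicographically first signs that minimize $\|\sum_{i\in A}\sigma_iv_i\|$.

### 4.4 Multi-width Assignment

A *plan* gives each device a public probability vector $q_i$ on the $M$ widths. It sets $q_{i,m}=0$ if device $i$ cannot train width $m$. Choose $L$ with $2^L\ge N$. Round each entry up or down to a multiple of $2^{-L}$, keeping each sum equal to one. Represent the result by $2^L$ tokens per device, each labeled with a width.

For $\ell=L,\dots,1$, each device pairs its $2^\ell$ tokens, matching equal labels first. The unequal pairs $(m,m')$ then involve distinct labels. With $e_m$ the standard basis of $\mathbb R^M$, put
$$w_i=2^{-\ell/2}\sum_{(m,m')}(e_m-e_{m'})\otimes v_i,\qquad |w_i|\le|v_i|.\tag{2}$$
Apply a splitting mechanism to the $w_i$. Device $i$ keeps the first token of every pair if $\sigma_i=1$, and the second otherwise. Its last token is its width $m(i)$.

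## 5 Theoretical Analysis

**Assumption 1.** The summation mechanism $\mathcal S$ on $\mathcal V^N$ is $(\varepsilon,\delta)$-private with $0<\varepsilon\le1/10$ and $0\le\delta\le1/10$, and it has error $\alpha<\infty$. We set $N_*=\min\{N,|\mathcal V|\}$ if $\mathcal S$ is additive, and $N_*=N$ otherwise.

**Theorem 1.** *Under Assumption 1, suppose $\delta\le\varepsilon/(160N_*)$. Then Algorithm 1 has error at most $5\alpha$. For every $t\ge1$, it is*
$$\big(14\varepsilon+C\varepsilon^3t,\ \ CN_*\delta/\varepsilon+2e^{-t}\big)\text{-private}.$$

**Theorem 2.** *Under Assumption 1, Algorithm 2 has error at most $(2T+400)\alpha$ and is $\big(6T\varepsilon,\ 8T\delta/\varepsilon+(2/3)^T\big)$-private.*

**Theorem 3.** *Let $\mathcal V=-\mathcal V$ be finite, let $0<\varepsilon,\delta\le1/10$, and let $N=n|\mathcal V|$ for an integer $n\ge1/(\varepsilon\delta)$. Suppose an $(\varepsilon,\delta)$-private splitting mechanism on $\mathcal V^N$ has error $\alpha$. Then there is an additive $(12\varepsilon,C\delta/\varepsilon)$-private summation mechanism with error at most $\alpha/2$.*

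Let $\mathrm{Add}(\varepsilon,\delta)$ be the infimal error of additive $(\varepsilon,\delta)$-private summation. Let $\mathrm{Split}(\varepsilon,\delta)$ be the supremum over $N$ of the infimal error of $(\varepsilon,\delta)$-private splitting.

**Corollary 1.** *Let $\mathcal V=-\mathcal V$ be finite, let $0<\varepsilon,\delta\le1/10$, and put $t=\log(1/\delta)$. For every norm and every $p$,*
$$2\,\mathrm{Add}(12\varepsilon,C\delta/\varepsilon)\le\mathrm{Split}(\varepsilon,\delta)\le Ct\,\mathrm{Add}(c\varepsilon/t,\ c\varepsilon\delta/t^2).$$
*If $\varepsilon^2t\le1$, then also*
$$\mathrm{Split}(\varepsilon,\delta)\le5\,\mathrm{Add}(c\varepsilon,\ c\varepsilon\delta/|\mathcal V|).$$

Three observations follow.

1) *No geometry is needed.* The reductions use no property of the norm or the dimension. Any improved summation mechanism improves splitting.

2) *Cost in $\delta$.* The errors of standard mechanisms depend on $\delta$ through $\log(1/\delta)$. When $\delta\le\min\{1/N,\varepsilon\}$, the factor $N/\varepsilon$ changes this logarithm by only a constant factor.

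3) *Cost in $\varepsilon$.* The replicas are strongly dependent, yet their likelihood factorizes up to terms of third order in the biases. This is why the extra loss is only $\varepsilon^3t$.

## 6 Performance Guarantees

In this section, $0<\delta\le\varepsilon^2\le1/100$ are the privacy parameters of the final mechanism. Define
$$K=\frac1\varepsilon\cdot\begin{cases}\min\{\log^3(1/\delta),\ \log(N/\delta)\}&\text{if }\varepsilon^2\log(1/\delta)\le1,\\ \log^3(1/\delta)&\text{otherwise.}\end{cases}$$

### 6.1 A Private Komlós Theorem

**Theorem 4.** *For all $N$ and $d$, there is an $(\varepsilon,\delta)$-private splitting mechanism for the Euclidean unit ball that always satisfies $\|V\sigma\|_\infty\le CK$. Conversely, if $N\ge\log(1/\delta)/\varepsilon^2$, no such mechanism can always guarantee a bound below $\log(1/\delta)/(16\varepsilon)$, even for $d=1$.*

Thus the optimal bound is $\Theta(\log(1/\delta)/\varepsilon)$ when $\varepsilon^2\log(1/\delta)\le1$ and $\log(1/\delta)/\varepsilon^2\le N\le1/\delta$. By scaling, Theorem 4 also gives a private Beck–Fiala bound $CK\sqrt k$ for $0/1$ vectors with at most $k$ ones.

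### 6.2 Width Assignment

**Theorem 5.** *For every $M$, every public plan $q$, and vectors with $|v_i|\le1$, there is an $(\varepsilon,\delta)$-private assignment such that always $q_{i,m(i)}>0$ for all $i$ and*
$$\max_m\Big\|\sum_{i:m(i)=m}v_i-\sum_iq_{i,m}v_i\Big\|_\infty\le CK.$$

Let $v_i$ be the histogram of device $i$ over $d$ classes, divided by a public bound on dataset sizes. Let $B_m=\|\sum_iq_{i,m}v_i\|_1$. Normalize the two sums in Theorem 5 to obtain the realized and planned label distributions $P_m$ and $\bar P_m$. For every width with nonzero realized and planned mass,
$$\|P_m-\bar P_m\|_1\le CdK/B_m.$$
For equal dataset sizes and the uniform plan, $\bar P_m$ is the global distribution. The distance constrained in [2] is then always $O(dMK/N)$. In general, capacity limits may keep $\bar P_m$ away from the global distribution, and the theorem controls only the rounding error.

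### 6.3 Other Norms

Suppose $\varepsilon^2\log(1/\delta)\le1$. We apply Theorem 1 with $t=\log(4/\delta)$ to a mechanism with parameters $(c\varepsilon,c^2\varepsilon\delta/N)$.

- *Histograms.* On the $\ell_1$ unit ball, Laplace noise [3] gives expected $\ell_1$ imbalance $O(d/\varepsilon)$ for every $N$.
- *Spencer's setting.* Ghazi, Kumar and Manurangsi [5] answer $d$ queries of sensitivity one with $(\varepsilon,\delta)$-privacy and expected $\ell_\infty$ error $O(\sqrt{d\log(1/\delta)}/\varepsilon)$, for $\varepsilon\le1$ and $\delta\le1/2$. Hence vectors in $[-1,1]^d$ can be split with expected $\ell_\infty$ imbalance $O(\sqrt{d\log(N/\delta)}/\varepsilon)$. There is no factor $\sqrt{\log d}$.

## 7 Related Works

**Width Assignment in Federated Learning.** HeteroFL [6] and FjORD [7] choose widths by device capacity. FedSNN [2] adds the distribution constraint studied here. Moayedikia and Troncoso Lora [8] report that update divergence tracks a device's width rather than its label skew. These works do not analyze the privacy of the assignment.

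**Discrepancy.** The rounds of Algorithm 2 are a posterior-sampling form of the partial coloring method of Beck and Spencer [9], [10]. Section 4.4 adapts the bitwise rounding of Lovász, Spencer and Vesztergombi [11]. Subgaussian signings [12], [13] give $\ell_\infty$ bounds through a union bound over the coordinates.

The idea of coupling a few processes so that their increments add to a sign is due to Aden-Ali [14], who uses three Gaussian walks for nonprivate online balancing. We couple posterior samples instead, and choose (1) so that the likelihood almost factorizes.

The Komlós conjecture was proved by Guo, Fang and Lu [15]. Lemma 3 below is the splitting argument from the elementary proof of Karingula and Lovett [16], adapted to the cube. We include its proof.

**Privacy and Discrepancy.** Discrepancy gives lower bounds for private query release [17], [18]. Our reductions turn a release mechanism into a signing that is itself private. The closest work is by Dupré la Tour [19], who obtains pure privacy for multicolor discrepancy of matrices with entries in $[0,1]$, starting from private partial colorings. That guarantee protects one matrix entry. Ours is approximate, protects a whole vector, and applies in every norm.

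Bounded noise that avoids a union bound is due to Dagan and Kur [20], and Lemma 4 is a version for Euclidean sensitivity. The estimate on $U$ in Appendix D is an instance of the principle that privacy implies generalization [21].

## 8 Conclusion

Any private summation mechanism can be converted into a private splitting mechanism. For finite symmetric universes and large $N$, a converse holds. This yields a private Komlós theorem and private width assignment with error independent of the numbers of devices, widths and classes.

We have not obtained efficient algorithms, removed the $\varepsilon^3t$ term, or closed the gap between $\log(1/\delta)$ and $\log^3(1/\delta)$ for unrestricted $N$. The guarantees cover one published assignment. Later training messages need their own protection.

## Appendix A: Likelihood Ratios and Biases

**Lemma 1.** *Let $\mu,\mu'$ be $(\varepsilon,\delta)$-close with $\varepsilon\le1$. Let $\rho_i\in[0,\infty]$ be the likelihood ratio of $\mu'$ to $\mu$ on the $i$-th $\sigma$-field of a finite filtration. Under either law, the probability that $|\log\rho_i|>2\varepsilon$ for some $i$ is at most $4\delta/\varepsilon$.*

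*Proof.* Let $E$ be the event that the first exit from $[e^{-2\varepsilon},e^{2\varepsilon}]$ is upward. Then $\mu(E)\le e^{-2\varepsilon}\mu'(E)$, so closeness gives $\mu'(E)\le e^{-\varepsilon}\mu'(E)+\delta$. Hence $\mu(E)\le\mu'(E)\le2\delta/\varepsilon$. A downward exit is symmetric. ∎

**Lemma 2.** *Under Assumption 1:*

*(a) The planted laws of neighboring inputs are $(\varepsilon,\delta)$-close.*

*(b) The laws of $(Y,(x_j)_{j\ne i})$ given $x_i=0$ and given $x_i=1$ are $(\varepsilon,\delta)$-close. Their total variation distance is at most $3/20$.*

*(c) $\mu(\max_i|\theta_i|>\varepsilon)\le8N_*\delta/\varepsilon$.*

*Parts (a) and (b) also hold when $x$ is supported on a subset $A$, with $i\in A$ in (b).*

*Proof.* The closeness claims follow by averaging the privacy inequality over the bits. Applying closeness to an event and, in the other direction, to its complement bounds total variation by
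$$\frac{e^\varepsilon-1+2\delta}{e^\varepsilon+1}\le\frac\varepsilon2+\delta\le\frac3{20}.$$

For (c), the likelihood ratio of $(Y,x_{<i})$ between the two cases in (b) is $(1+\theta_i)/(1-\theta_i)$. Its logarithm exceeds $2\varepsilon$ in absolute value when $|\theta_i|>\varepsilon$. Lemma 1 and a union bound give $4N\delta/\varepsilon$.

Now suppose $Y=Vx+Z$ and $\mathcal V$ is finite. Put $W_i=Z+\sum_{j>i}x_jv_j$, with density or mass function $\varphi_i$. For $a\in\mathcal V\cup(-\mathcal V)$, replacing $Z$ by $Z+a$ gives a law that is $(\varepsilon,\delta)$-close to $\mu$. Its likelihood ratio on $(Y,x_{\le i})$ is
$$\rho_i^a=\varphi_i(W_i-a)/\varphi_i(W_i).$$
The odds $(1+\theta_i)/(1-\theta_i)$ equal $\varphi_i(W_{i-1}-v_i)/\varphi_i(W_{i-1})$. This is $\rho_i^{v_i}$ if $x_i=0$, and $1/\rho_i^{-v_i}$ if $x_i=1$. Lemma 1 controls all $i$ at once for each $a$, which gives $8|\mathcal V|\delta/\varepsilon$. ∎

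## Appendix B: Proof of Theorem 1

**Error.** Given the whole past, $s_i^k$ has mean $\theta_i^k$ in both branches of the algorithm. Hence every pair $(x^k,Y)$ has law $\mu$. By Lemma 2(c), the event $G$ that no flag is raised has probability at least $1-32N_*\delta/\varepsilon\ge4/5$. On $G$,
$$V\sigma=(Vx^1-Y)+(Vx^2-Y)-(Vx^3-Y)-(Vx^4-Y).$$
So $\mathbf 1_G\|V\sigma\|$ has $L^p$ norm at most $4\alpha$. Off $G$, the output is at least as good as every output on $G$. The error is therefore at most $4\alpha/\Pr(G)^{1/p}\le5\alpha$.

**Privacy.** Fix neighboring inputs $v,v'$. Let $Q,Q'$ be the laws of the transcript $(Y,x^1,\dots,x^4)$. We work under $Q$. Primes denote quantities computed from $v'$ on the same transcript, and undefined biases are set to zero.

Let $\mathcal G_i$ be generated by $Y$ and the first $i$ bits of all four replicas. Let $\rho_i^k$ be the likelihood ratio of $\mu'$ to $\mu$ at $(Y,x^k_{\le i})$. The initial value $\rho_0$ is common to all $k$. Call step $i$ *live* if
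$$|\theta_j^k|\le\varepsilon,\quad|\theta_j'^k|\le\varepsilon,\quad|\log\rho_{j-1}^k|\le2\varepsilon\qquad\text{for all }j\le i\text{ and all }k.$$
This event belongs to $\mathcal G_{i-1}$. Let $H$ be the event that all steps are live and all $|\log\rho_N^k|\le2\varepsilon$. Each replica has law $\mu$, so Lemmas 1 and 2 give
$$Q(H^c)\le CN_*\delta/\varepsilon.\tag{3}$$
For the primed biases, we apply Lemma 2(c) under $\mu'$ and transfer the bound to $\mu$ by Lemma 2(a).

*Step 1: the biases differ little in total.* Put $\Delta_i=\sum_k(\theta_i^k-\theta_i'^k)^2$ on live steps, and $\Delta_i=0$ otherwise. On a live step,
$$\frac{\rho_i^k}{\rho_{i-1}^k}=\frac{1+\theta_i'^ks_i^k}{1+\theta_i^ks_i^k}.\tag{4}$$
Given $\mathcal G_{i-1}$, this ratio has mean one and variance at least $(\theta_i^k-\theta_i'^k)^2$. It lies in $[e^{-3\varepsilon},e^{3\varepsilon}]$.

Freeze $\rho^k$ after the last live step. If the first step is live, the result is a martingale in $[e^{-5\varepsilon},e^{5\varepsilon}]$, an interval of length $O(\varepsilon)$. Orthogonality of its increments gives, for every stopping time $\tau$,
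$$\mathbb E\Big[\sum_{i>\tau}\Delta_i\,\Big|\,\mathcal G_\tau\Big]\le C_0\varepsilon^2$$
with an absolute constant $C_0$. By Markov's inequality, the sum grows by more than a further $3C_0\varepsilon^2$ with conditional probability at most $1/3$. Each term is at most $16\varepsilon^2$. Applying this at $\lceil t\rceil$ successive stopping times yields
$$Q\Big(\sum_i\Delta_i>C\varepsilon^2t\Big)\le e^{-t}.\tag{5}$$

*Step 2: the coupling almost factorizes.* The expression $8\pi_\theta(s)$ is $\prod_k(1+\theta^ks^k)$ with its terms of degrees three and four in $\theta$ removed. Therefore
$$\pi_\theta(s)=\frac18\,e^{r(\theta,s)}\prod_k(1+\theta^ks^k),\tag{6}$$
where $r(\cdot,s)$ is smooth on $[-\frac1{10},\frac1{10}]^4$ and vanishes to third order at zero. On $[-\varepsilon,\varepsilon]^4$, its gradient is $O(\varepsilon^2)$ and its Hessian is $O(\varepsilon)$.

On live steps put $X_i=r(\theta_i,s_i)-r(\theta_i',s_i)$, where $\theta_i$ and $s_i$ now collect the four replicas. Put $X_i=0$ otherwise. Then
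$$|X_i|\le C\varepsilon^2\sqrt{\Delta_i}.$$
By (6), the conditional mean of $X_i$ on a live step equals the Kullback–Leibler divergence of $\pi_{\theta_i}$ from $\pi_{\theta_i'}$, minus the four divergences of their marginals. As a function of $\theta_i'$, it vanishes together with its gradient at $\theta_i'=\theta_i$. The Hessian bound thus gives
$$|\mathbb E[X_i\mid\mathcal G_{i-1}]|\le C\varepsilon\Delta_i.$$
By Hoeffding's lemma,
$$\mathbb E\big[e^{X_i/\varepsilon^3}\mid\mathcal G_{i-1}\big]\le e^{C\Delta_i/\varepsilon^2}.$$
Since $\Delta_i$ is $\mathcal G_{i-1}$-measurable, $\exp\sum_{i\le j}(X_i/\varepsilon^3-C\Delta_i/\varepsilon^2)$ is a supermartingale in $j$. Markov's inequality and (5) now give
$$Q\Big(\sum_iX_i>C\varepsilon^3t\Big)\le2e^{-t}.\tag{7}$$

*Step 3: the remaining terms telescope.* On $H$, equations (4) and (6) give
$$\log\frac{dQ}{dQ'}=3\log\rho_0-\sum_{k=1}^4\log\rho_N^k+\sum_iX_i\le14\varepsilon+\sum_iX_i.$$
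On $H$ neither run raises a flag, so both output the same function of the transcript. With (3) and (7), this proves the privacy inequality. Exchanging $v$ and $v'$ gives the other direction. ∎

## Appendix C: Proof of Theorem 2

**Lemma 3.** *Let $w$ be a law of $(x,z)\in\{0,1\}^n\times\mathbb R^r$ with finite mean, concentrated on a measurable set $\Omega$. Suppose flipping any one bit changes $w$ by at most $1/5$ in total variation. Then some $\sigma\in\{\pm1\}^n$ satisfies*
$$(\mathbb Ex+\sigma/5,\ \mathbb Ez)\in\operatorname{conv}\Omega.$$

*Proof.* We use induction on $n$, for all $r$ simultaneously. For $n=0$, the mean of a finite-dimensional law lies in the convex hull of any set of full measure.

Let $w_0,w_1$ be the densities of the parts of $w$ with $x_n=0,1$. We take them with respect to counting measure on $x_{<n}$ times the marginal of $z$. Define a law $w^\sharp$ of $(x_{<n},z,b)$ with density $\max(w_0,w_1)$ at $b=0$ and $\min(w_0,w_1)$ at $b=1$. It preserves the marginal of $(x_{<n},z)$. Sorting two numbers is a contraction in $\ell_1$, so $w^\sharp$ satisfies the hypothesis for the first $n-1$ bits.

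The hypothesis for bit $n$ gives
$$\beta:=\mathbb E_{w^\sharp}b=\tfrac12\Big(1-\int|w_0-w_1|\Big)\ge\tfrac25,\qquad\mathbb E_wx_n\in[\beta,1-\beta].$$
Under $w^\sharp$, almost every point with $b=0$ has at least one completion $x_n$ in $\Omega$. Almost every point with $b=1$ has both.

Apply the induction hypothesis with $(z,b)$ in place of $z$. It writes $(\mathbb Ex_{<n}+\sigma_{<n}/5,\mathbb Ez,\beta)$ as a convex combination of such points. Complete each point with $b=0$, and divide the weight of each point with $b=1$ between its two completions. In this way the mean of $x_n$ can be made any value in an interval of length $\beta$ inside $[0,1]$.

The two numbers $\mathbb Ex_n\pm1/5$ are $2/5$ apart. The smaller is at most $2/5$, and the larger is at least $3/5$. The interval therefore contains one of them, which determines $\sigma_n$. ∎

**Error.** Each round adds $(Vx-Y)-(V\tilde x-Y)$ to the signed sum. Given the past, this has $L^p$ norm at most $2\alpha$.

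For the last step, consider the planted law on the remaining set $A$. Condition it on
$$\Omega=\{(x,Y):\|Vx-Y\|\le40\alpha\},$$
which has probability at least $39/40$. By Lemma 2(b), a bit flip changes the conditioned law by at most $3/20+2/40=1/5$. Lemma 3 gives signs such that both $(\mathbb Ex,\mathbb EY)$ and $(\mathbb Ex+\sigma/5,\mathbb EY)$ satisfy the convex inequality defining $\Omega$. Subtracting gives $\|\sum_{i\in A}\sigma_iv_i\|\le400\alpha$.

**Privacy.** In one round, the likelihood ratio of $(x,\tilde x,Y)$ between neighboring inputs is
$$\rho(x,Y)\,\rho(\tilde x,Y)/\rho(Y),$$
where $\rho$ denotes the corresponding ratios of the planted laws. Lemma 1, applied to each replica, shows that the round is $(6\varepsilon,8\delta/\varepsilon)$-private. The $T$ rounds together are $(6T\varepsilon,8T\delta/\varepsilon)$-private.

Given the past, a device $i\in A$ survives a round with probability
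$$\tfrac12\big(1+\mathbb E(\mathbb E[s_i\mid Y])^2\big)\le\tfrac12\big(1+\mathbb E|\mathbb E[s_i\mid Y]|\big)\le\tfrac12\big(1+\tfrac3{20}\big)<\tfrac23,$$
by Lemma 2(b). So the device whose vector was replaced survives all rounds with probability at most $(2/3)^T$. When it does not survive, the output is the same function of the rounds' transcript for both inputs. This proves the theorem. ∎

## Appendix D: Proofs of Theorem 3 and Corollary 1

**Proof of Theorem 3.** Give each type $a\in\mathcal V$ to $n$ devices. A device $j$ of type $a$ holds $v_j=\xi_ja$, where the $\xi_j$ are independent uniform signs. Let $\sigma$ be the output, and put $S=V\sigma$ and $u_j=\sigma_j\xi_j$. Fix a type $a$, and let $U$ be the average of $u_j$ over that type.

Let $\xi^{(j)}$ be $\xi$ with sign $j$ flipped. Privacy and the uniformity of $\xi$ imply, for every $[0,1]$-valued function $g$,
$$\mathbb Eg(\sigma,\xi)\le e^\varepsilon\,\mathbb Eg(\sigma,\xi^{(j)})+\delta.$$
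Take $g=\mathbf 1\{u_j=b,\ (S,U)\in B\}$ with $b=\pm1$, and average over the devices of type $a$. This gives
$$\mathbb E\big[(1+bU)\mathbf 1_B(S,U)\big]\le e^\varepsilon\,\mathbb E\big[(1-bU)\mathbf 1_B(S+2ba,\ U+2b/n)\big]+2\delta.\tag{8}$$

We first bound $U$. By averaging, some $h\in[\varepsilon,2\varepsilon]$ satisfies
$$\Pr(h-2/n<U\le h)\le2/(n\varepsilon)\le2\delta.$$
For $U>h$ we have $1+U-e^\varepsilon(1-U)\ge\varepsilon$. Using (8) with $b=1$ and $B=\{U>h\}$ gives $\varepsilon\Pr(U>h)\le7\delta$. The lower tail is symmetric, so
$$\Pr(|U|>2\varepsilon)\le14\delta/\varepsilon.$$

Now let $B$ depend only on $S$. Since $e^\varepsilon(1+2\varepsilon)/(1-2\varepsilon)\le e^{6\varepsilon}$, inequality (8) yields
$$\Pr(S\in B)\le e^{6\varepsilon}\Pr(S\pm2a\in B)+C\delta/\varepsilon$$
for both signs. Thus $Z=S/2$ and $Z+a$ are $(6\varepsilon,C\delta/\varepsilon)$-close for every $a\in\mathcal V$. Consequently $Z+a$ and $Z+a'$ are $(12\varepsilon,C\delta/\varepsilon)$-close. The noise $Z$ is discrete, and $\|Z\|$ has $L^p$ norm at most $\alpha/2$. ∎

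**Proof of Corollary 1.** The lower bound is Theorem 3. For the first upper bound, apply Theorem 2 with
$$T=\lceil3\log(2/\delta)\rceil,\qquad\varepsilon_0=\frac\varepsilon{6T},\qquad\delta_0=\frac{\varepsilon\delta}{96T^2},\tag{9}$$
where $(\varepsilon_0,\delta_0)$ are the parameters of $\mathcal S$. For the second, apply Theorem 1 with its free parameter equal to $\log(4/\delta)$ and
$$\varepsilon_0=c\varepsilon,\qquad\delta_0=c^2\varepsilon\delta/N_*,\tag{10}$$
for a sufficiently small $c$. ∎

## Appendix E: Proofs of Theorems 4 and 5

**Lemma 4.** *For $0<\varepsilon\le1$ and $0<\delta\le1/2$, the Euclidean unit ball in any dimension has an additive $(\varepsilon,\delta)$-private summation mechanism with $\|Z\|_\infty\le C\log(2/\delta)/\varepsilon$.*

*Proof.* Let $j$ be the least even integer with $j\ge\log(2/\delta)$, and put $k=4j$. Let $Z=Ru$, where the coordinates of $u$ are independent with density proportional to $e^{-F}$ on $(-1,1)$. Here $F(y)=-k\log(1-y^2)$. We must hide a shift $h$ of $u$ with $|h|\le2/R$. Assume $R\ge32$.

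The variable $u_r^2$ has law $\mathrm{Beta}(1/2,k+1)$. For integers $1\le l\le k/2$, this gives
$$\mathbb Eu_r^{2l}\le(l/k)^l,\qquad\mathbb E(1-u_r^2)^{-l}=\prod_{i=1}^l\frac{k+3/2-i}{k+1-i}\le2^l.$$
By Markov's inequality, some coordinate has $1-|u_r|<2|h_r|$ with probability at most
$$\sum_r(8|h_r|)^{2j}\le(8|h|)^{2j}\le e^{-j}.$$
Outside this event, Taylor's theorem and $F''(y)\le4k/(1-y^2)^2$ bound the privacy loss by
$$\sum_r\big(F(u_r+h_r)-F(u_r)\big)\le\sum_rh_rF'(u_r)+32k\sum_r\frac{h_r^2}{(1-u_r^2)^2}.\tag{11}$$
The last term has $L^j$ norm at most $128k|h|^2$.

The variables $F'(u_r)=2ku_r/(1-u_r^2)$ are independent and symmetric. By Cauchy–Schwarz, their $L^l$ norms are at most $4\sqrt{kl}$ for $l\le j$. Their even moments up to order $j$ are therefore dominated by those of a centered Gaussian of variance $Ck$. Expanding the $j$-th power term by term bounds the $L^j$ norm of $\sum_rh_rF'(u_r)$ by $C\sqrt{kj}\,|h|$.

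Hence the right side of (11) exceeds $Cj/R$ with probability at most $e^{-j}$. Taking $R=Cj/\varepsilon$ makes the privacy loss at most $\varepsilon$, except with probability $2e^{-j}\le\delta$. ∎

**Proof of Theorem 4.** Take $p=\infty$ and the mechanism of Lemma 4. Recall that $\delta\le\varepsilon^2$. Theorem 2 with parameters (9) gives error
$$CT\log(2/\delta_0)/\varepsilon_0\le C\log^3(1/\delta)/\varepsilon.$$
If $\varepsilon^2\log(1/\delta)\le1$, Theorem 1 with parameters (10) and $N_*=N$ gives error $C\log(N/\delta)/\varepsilon$.

For the lower bound, suppose $|V\sigma|\le\alpha$ always holds on inputs in $\{\pm1\}^N$. If $\alpha>\varepsilon N$, the claim follows from the assumption on $N$. Otherwise, use (8) with all $N$ devices of the single type $a=1$. Then $|U|=|S|/N\le\varepsilon$, so for every $y$,
$$\Pr(S>y)\le e^{4\varepsilon}\Pr(S>y+2)+3\delta.$$
Start at $y=-\alpha-1$ and iterate $\lceil\alpha+1/2\rceil$ times. This yields
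$$1\le(\delta/\varepsilon)\,e^{4\varepsilon(\alpha+2)}\le\sqrt\delta\,e^{4\varepsilon(\alpha+2)}.$$
Thus $\alpha+2\ge\log(1/\delta)/(8\varepsilon)$. The right side exceeds $4$, so $\alpha\ge\log(1/\delta)/(16\varepsilon)$. ∎

**Proof of Theorem 5.** At level $\ell$ of Section 4.4, apply Theorem 4 in dimension $Md$ with
$$\varepsilon_\ell=\frac{\varepsilon}{2\ell^2},\qquad\delta_\ell=\frac{\delta}{4\ell^4}.$$
These satisfy $\delta_\ell\le\varepsilon_\ell^2$. They also satisfy $\varepsilon_\ell^2\log(1/\delta_\ell)\le1$ whenever $\varepsilon^2\log(1/\delta)\le1$. Given the earlier signs, $w_i$ depends only on $v_i$. Composition therefore gives $(\varepsilon,\delta)$-privacy.

Let $\hat q_i$ be the empirical distribution of the current tokens of device $i$. By (2), level $\ell$ changes $\sum_i\hat q_i\otimes v_i$ by $2^{-\ell/2}\sum_i\sigma_iw_i$. The initial rounding changes each coordinate by at most $N2^{-L}\le1$. The total $\ell_\infty$ error is thus at most
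$$1+CK\sum_{\ell\ge1}2^{-\ell/2}\ell^2(1+\log\ell)^3\le CK.$$
No token is ever placed on a width with $q_{i,m}=0$. ∎
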